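# The exact modulus and radius of strong regularity for second-order cone and symmetric cone programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong regularity of an arbitrary Karush–Kuhn–Tucker pair of a problem with $C^2$ data and a symmetric cone constraint. For Euclidean norms, we show that the Lipschitz modulus of the primal-dual solution map is determined by one eigenvalue of each of two explicit matrices. Our main result computes the worst value of this modulus when the Hessian of the Lagrangian and the constraint Jacobian vary in given spectral norm balls, the pair and the constraint value being fixed. This gives the exact size of the perturbations that preserve strong regularity. The characterization of Bonnans and Ramírez corresponds to second-order cones, a local solution, and balls of radius zero. By contrast, the modulus of the primal solution alone is NP-hard to approximate within any constant factor.

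**Key-words:** Second-order cone programming, symmetric cones, strong regularity, Lipschitz modulus, distance to ill-posedness.

## 1 Introduction

Consider the problem

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x);\qquad g(x)\in\mathcal Q, \tag{P}$$

where $n\ge1$, $f$ and $g$ are of class $C^2$, and $\mathcal Q$ is a symmetric cone in a Euclidean space $E$. The leading example is a product of second-order cones $Q_{m+1}=\{(s_0,\bar s):s_0\ge\|\bar s\|\}$. Orthants and cones of positive semidefinite matrices are also allowed as factors.

The Lagrangian is $L(x,y):=f(x)-y\cdot g(x)$. Throughout, $(x^*,y^*)$ is a *critical pair*: with $s^*:=g(x^*)$,

$$D_xL(x^*,y^*)=0,\qquad s^*,y^*\in\mathcal Q,\qquad s^*\cdot y^*=0 .$$

Set $H:=D^2_{xx}L(x^*,y^*)$ and $A:=Dg(x^*)$. For $\delta=(\delta_1,\delta_2)\in\mathbb R^n\times E$, the linearized optimality system is

$$\begin{gathered}H(x-x^*)-A^\top(y-y^*)=\delta_1,\\ s:=s^*+A(x-x^*)+\delta_2\in\mathcal Q,\qquad y\in\mathcal Q,\qquad s\cdot y=0.\end{gathered}\tag{1}$$

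**Definition 1.** The pair is *strongly regular* (Robinson [20]) if, for $\delta$ near $0$, system (1) has a unique solution $\psi(\delta)=(x(\delta),y(\delta))$ in a fixed neighborhood of $(x^*,y^*)$, and $\psi$ is Lipschitz continuous. Its *modulus* is then

$$\kappa=\kappa(H,A):=\limsup_{\delta,\delta'\to0,\ \delta\ne\delta'}\frac{\|\psi(\delta)-\psi(\delta')\|}{\|\delta-\delta'\|}.$$

Otherwise we set $\kappa:=+\infty$ and $1/\kappa:=0$.

Bonnans and Ramírez [1, Theorem 30] proved that, at a local solution of a second-order cone problem, strong regularity is equivalent to nondegeneracy together with a strong second order condition. Sun [21] obtained the semidefinite counterpart. For orthants, criteria that need no local optimality go back to Kojima [15] and Jongen et al. [13, 14].

More recent work concerns the equivalence with the Aubin property. It was proved at local solutions of second-order cone problems by Chen, Chen, Sun and Zhu [3], and at all critical pairs of cone reducible problems by Ma and Sun [17]; see also [11, 18]. All these results decide whether $\kappa$ is finite. They leave open two quantitative questions.

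The first is the value of $\kappa$. General formulas express it as a supremum over the graph of a generalized derivative, see [10, Theorem 2.7]. Without strict complementarity, this graph may have exponentially many pieces for orthants, and it involves continuous families of subspaces for second-order cones. For convex quadratic problems, Cánovas, Fukushima and Parra [2] give a point-based formula for the modulus of the primal solution.

The second question is how far the data can move before strong regularity is lost. The radius theorems of [6, 7] give the answer $1/\kappa$ when an arbitrary linear map may be added to (1). In general, however, the resulting system is no longer the optimality system of a problem of the form (P). Radii for a strong second order condition and for the linear independence constraint qualification are studied, separately, in [5] and [12].

We answer both questions at every critical pair, with no constraint qualification or optimality assumption. We construct two symmetric matrices $K_+$ and $K_-$ from the data. Our main result, Theorem 8, states that for all $\alpha,\beta\ge0$,

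$$\min_{\|\Delta H\|\le\alpha,\ \|\Delta A\|\le\beta}\frac1{\kappa(H+\Delta H,A+\Delta A)}
=\Big[\max_{0\le p\le n}\min\Big\{\sup_{t>0}\lambda_p(K_+-D_t),\ \sup_{t>0}\big(-\lambda_{p+1}(K_-+D_t)\big)\Big\}\Big]^+ .$$

Here $\Delta H$ is symmetric, $x^*,y^*,s^*$ are fixed, and $D_t=\operatorname{diag}((\alpha+\beta^2t)I,\,t^{-1}I)$. At a local solution this yields a version of [1, Theorem 30] with exact margins (Corollary 9). To our knowledge the formula is new even for orthants.

Section 2 defines $K_\pm$ and describes the projection onto $\mathcal Q$. Section 3 contains the matrix lemma behind the main result. Section 4 computes $\kappa$ and shows that its primal analogue is intractable. Section 5 proves the main result and specializes it to local solutions.

*Notation.* Vector norms are Euclidean, also on product spaces, and operator norms are spectral. The eigenvalues of a symmetric operator are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_0:=+\infty$, and $\lambda_k:=-\infty$ when $k$ exceeds the dimension. We write $\dagger$ for the pseudoinverse and $a^+:=\max(a,0)$. For a Lipschitz map $F$, the set $\partial_BF(z)$ consists of the limits of derivatives at points tending to $z$, and $\partial F(z)$ is its convex hull. We use Finsler's lemma: if $B\succeq0$ and the symmetric operator $C$ is positive definite on $\operatorname{Ker}B$, then $C+cB\succ0$ for large $c$.

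## 2 Projection onto a symmetric cone

### 2.1 Two matrices associated with a critical pair

The space $E$ is a Euclidean Jordan algebra with product $\circ$, and $\mathcal Q$ is its cone of squares. We write $\operatorname{Arw}(a)$ for the symmetric operator $b\mapsto a\circ b$. For a second-order cone it is the arrow matrix $\begin{pmatrix}a_0&\bar a^\top\\ \bar a&a_0I\end{pmatrix}$. We need the following standard facts [9, Chapters II–IV].

- Each $z\in E$ can be written $z=\sum_{i=1}^r\zeta_ic_i$, where $(c_i)$ is a Jordan frame. In particular $c_i\circ c_i=c_i$, and $c_i\circ c_j=0$ for $i\ne j$.
- A frame splits $E$ into orthogonal subspaces $E_{ij}$, $i\le j$, with $E_{ii}=\mathbb Rc_i$. The operator $\operatorname{Arw}(\sum a_ic_i)$ acts on $E_{ij}$ as the scalar $(a_i+a_j)/2$.
- The cone $\mathcal Q$ is self-dual, and the projection onto it is $\Pi(z)=\sum\zeta_i^+c_i$.
- For all $a\in E$, the operator $\exp(\operatorname{Arw}(a))$ maps $\mathcal Q$ into itself.

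By Moreau's decomposition,

$$s,y\in\mathcal Q,\ \ s\cdot y=0\quad\iff\quad s=\Pi(z),\ \ y=\Pi(z)-z,\ \text{ where } z=s-y. \tag{2}$$

Set $z^*:=s^*-y^*$, $S:=\operatorname{Arw}(s^*)$ and $Y:=\operatorname{Arw}(y^*)$. By (2), $s^*$ and $y^*$ share a frame with $z^*$, and $s^*\circ y^*=0$. Hence $S$ and $Y$ commute and are positive semidefinite. Define

$$W:=SY^\dagger,\qquad V_+:=\operatorname{Im}Y,\qquad V_-:=\operatorname{Im}Y+\operatorname{Ker}S .$$

Then $W\succeq0$, $\operatorname{Im}W\subset V_+\subset V_-$, and $V_-\cap\operatorname{Ker}W=\operatorname{Ker}S$.

**Definition 2.** We denote by $K_\pm$ the symmetric operator on $\mathbb R^n\times V_\pm$ associated with the quadratic form

$$q(h,v):=h\cdot Hh-2\,v\cdot Ah-v\cdot Wv .$$

For a product of second-order cones, $V_\pm$ and $W$ split into blocks. With $R:=\operatorname{diag}(1,-I)$, the block corresponding to components $(s,y)$ of $(s^*,y^*)$ is as follows. Here "boundary" means a nonzero boundary point.

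| $s$ | $y$ | $V_+$ | $V_-$ | $v\cdot Wv$ on $V_-$ |
|---|---|---|---|---|
| interior | $0$ | $\{0\}$ | $\{0\}$ | $0$ |
| $0$ | interior | $\mathbb R^{m+1}$ | $\mathbb R^{m+1}$ | $0$ |
| boundary | boundary | $s^\perp$ | $s^\perp$ | $(s_0/y_0)(\lVert\bar v\rVert^2-v_0^2)$ |
| $0$ | boundary | $(Ry)^\perp$ | $\mathbb R^{m+1}$ | $0$ |
| boundary | $0$ | $\{0\}$ | $\mathbb R\,Rs$ | $0$ |
| $0$ | $0$ | $\{0\}$ | $\mathbb R^{m+1}$ | $0$ |

Since $V_+\subset V_-$ and $q\le0$ on $\{0\}\times V_-$, the Courant–Fischer theorem gives

$$\lambda_k(K_+)\le\lambda_k(K_-)\ \text{ for all }k,\qquad \lambda_{n+1}(K_-)\le0. \tag{3}$$

### 2.2 Extreme Jacobians of the projection

Let $\pi_0$ and $\pi_\pm$ be the orthogonal projectors onto $E_0:=\operatorname{Ker}S\cap\operatorname{Ker}Y$ and $V_\pm$, respectively. Set

$$P_-:=S(S+Y)^\dagger,\qquad P_+:=P_-+\pi_0 .$$

Evaluating on common eigenvectors of $S$ and $Y$, we obtain

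$$\operatorname{Im}(I-P_\pm)=V_\pm,\qquad (I+W)(I-P_\pm)=\pi_\pm. \tag{4}$$

The next lemma extracts what we need from the known description of the Jacobians of $\Pi$ [16, 22]. We include a direct proof.

**Lemma 3.** (i) *Every $P\in\partial\Pi(z^*)$ is symmetric and satisfies $P_-\preceq P\preceq P_+$.*

(ii) *Both $P_-$ and $P_+$ belong to $\partial_B\Pi(z^*)$. They are joined by a path made of finitely many arcs in $\partial_B\Pi(z^*)$ and finitely many segments whose end points lie in $\partial_B\Pi(z^*)$ and differ by an operator of rank one.*

*Proof.* (i) The map $\Pi$ is nonexpansive and is the gradient of a convex function. So $D\Pi(z)$, where it exists, is symmetric and lies between $0$ and $I$. The element $|z|:=2\Pi(z)-z$ satisfies $|z|\circ|z|=z\circ z$. Differentiating this identity gives

$$\operatorname{Arw}(|z|)\,D\Pi(z)=\operatorname{Arw}(\Pi(z)). \tag{5}$$

Pass to limits and convex combinations, and transpose. Every $P\in\partial\Pi(z^*)$ is then symmetric, with $0\preceq P\preceq I$ and $P(S+Y)=S$. Thus $P$ agrees with $P_-$ on $\operatorname{Im}(S+Y)=E_0^\perp$. It leaves this subspace invariant, and hence also $E_0$. On $E_0$ we have $P_-=0$ and $P_+=I$, which proves (i).

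(ii) Suppose that no coefficient $\zeta_i$ of $z$ vanishes. The derivative $2\operatorname{Arw}(|z|)$ of the squaring map at $|z|$ is then invertible. By the inverse function theorem, the continuous map $|\cdot|$ is smooth near $z$, and so is $\Pi$. By (5), $D\Pi(z)$ acts on $E_{ij}$ as

$$\omega(\zeta_i,\zeta_j):=\frac{\zeta_i^++\zeta_j^+}{|\zeta_i|+|\zeta_j|}.$$

Now write $z^*=\sum\zeta_ic_i$, with $\zeta_i=0$ exactly for $i\le k$. For $\xi\in(\mathbb R\setminus\{0\})^k$, set

$$P(\xi):=\lim_{\tau\downarrow0}D\Pi\Big(z^*+\tau\sum_{i\le k}\xi_ic_i\Big)\in\partial_B\Pi(z^*).$$

This operator agrees with $P_-$ on $E_0^\perp$, and acts as $\omega(\xi_i,\xi_j)$ on $E_{ij}$ for $i\le j\le k$. In particular $P(-1,\dots,-1)=P_-$ and $P(1,\dots,1)=P_+$.

Move the coordinates of $\xi$ from $-1$ to $1$, one at a time. While $\xi_i$ moves, $P(\xi)$ is continuous except at $\xi_i=0$. There the two one-sided limits exist, belong to the closed set $\partial_B\Pi(z^*)$, and differ by the projector onto the line $E_{ii}$. Joining them by a segment gives the required path. ∎

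## 3 Off-diagonal perturbations of a symmetric operator

Let $X$ and $V$ be Euclidean spaces. For a linear map $\Delta:X\to V$, set $\widehat\Delta(h,v):=(\Delta^\top v,\Delta h)$.

For positive definite $K$, the next statement reduces to a form of Petersen's lemma [19]. We need it for arbitrary inertia. The idea of obtaining a balanced eigenvector from an optimal scaling comes from Doyle's analysis of structured singular values [8].

**Lemma 4.** *Let $K$ be a symmetric operator on $X\times V$ with $p$ positive eigenvalues, and let $\beta\ge0$. Assume that $K-\widehat\Delta$ is nonsingular whenever $\operatorname{rank}\Delta\le1$ and $\|\Delta\|\le\beta$. Then there exist $t,t'>0$ such that*

$$K-\operatorname{diag}(\beta^2t\,I,\ t^{-1}I)\qquad\text{and}\qquad K+\operatorname{diag}(\beta^2t'I,\ t'^{-1}I)$$

*are nonsingular and have $p$ positive eigenvalues.*

*Proof.* Since $-K$ satisfies the same nonsingularity assumption, it suffices to find $t$. If $\beta=0$, any large $t$ will do, so let $\beta>0$.

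a) Let $M:=K^{-1}$ have blocks $M_{ij}$. For $\gamma>0$, set $\Gamma_\gamma:=\operatorname{diag}(\gamma^{1/2}I,\gamma^{-1/2}I)$ and

$$\varphi(\gamma):=\lambda_1(\Gamma_\gamma M\Gamma_\gamma)=\max_{\|a\|^2+\|b\|^2=1}\big\{\gamma\,a\cdot M_{11}a+2\,b\cdot M_{21}a+\gamma^{-1}b\cdot M_{22}b\big\}. \tag{6}$$

Suppose that $\varphi(\gamma)<1/\beta$ for some $\gamma$. Then all positive eigenvalues of $\Gamma_\gamma^{-1}K\Gamma_\gamma^{-1}$ exceed $\beta$. By congruence, $K-\beta\Gamma_\gamma^2$ has the inertia of $K$, and $t=\gamma/\beta$ works.

It remains to exclude the possibility that $\varphi(\gamma)\ge1/\beta$ for all $\gamma$. Assume that this holds.

b) Suppose first that $\varphi$ attains its infimum $\lambda$. Since $\Gamma_\gamma^{-1}\widehat\Delta\Gamma_\gamma^{-1}=\widehat\Delta$, we may replace $K$ by $\Gamma_\gamma^{-1}K\Gamma_\gamma^{-1}$ and assume that the minimum is attained at $\gamma=1$. Put $B:=\lambda I-M\succeq0$ and $C:=\operatorname{diag}(-I,I)$.

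We claim that the quadratic form of $C$ vanishes at some nonzero vector of $\operatorname{Ker}B$. Otherwise, $\varepsilon C$ is positive definite on $\operatorname{Ker}B$ for one of the signs $\varepsilon=\pm1$. By Finsler's lemma, $\varepsilon C+cB\succeq\eta I$ for some $c,\eta>0$. For $\gamma=e^{\varepsilon\tau}$ and small $\tau>0$ we get

$$\lambda\Gamma_\gamma^{-2}-M=B+\lambda\tau\varepsilon C+O(\tau^2)\succeq\lambda\tau\eta I+O(\tau^2)\succ0 .$$

This means $\varphi(\gamma)<\lambda$, which is impossible. The claim follows.

Hence there are unit vectors $a,b$ with $K(a,b)=\lambda^{-1}(a,b)$. The map $\Delta:=\lambda^{-1}ba^\top$ has norm at most $\beta$ and satisfies $(K-\widehat\Delta)(a,b)=0$, a contradiction.

c) Suppose now that the infimum is not attained. Then some minimizing sequence $\gamma_k$ tends to $0$ or to $+\infty$. Exchanging $X$ and $V$ if necessary, assume that $\gamma_k\to+\infty$. As $\varphi(\gamma_k)$ is bounded, $M_{11}\preceq0$.

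Let $(a_k,b_k)$ attain the maximum in (6) for $\gamma_k$. Along a subsequence it converges to a unit vector $(a,b)$, and

$$1/\beta\le\gamma_k\,a_k\cdot M_{11}a_k+2\,b_k\cdot M_{21}a_k+o(1).$$

The first term on the right is nonpositive and, by this inequality, bounded below. Therefore $M_{11}a=0$, and $v:=M_{21}a$ satisfies $2\,b\cdot v\ge1/\beta$. In particular $v\neq0$ and

$$\|a\|\le2\beta\|a\|\|b\|\|v\|\le\beta\|v\|.$$

We have $M(a,0)=(0,v)$, that is, $K(0,v)=(a,0)$. The map $\Delta:=va^\top/\|v\|^2$ has norm at most $\beta$ and satisfies $(K-\widehat\Delta)(0,v)=0$. This is again a contradiction. ∎

## 4 The modulus of strong regularity

### 4.1 The primal-dual modulus

Define a Lipschitz map on $\mathbb R^n\times E$ by

$$\Phi(h,z):=\big(Hh-A^\top(\Pi(z)-z-y^*),\ \ \Pi(z)-s^*-Ah\big).$$

By (2), solutions of (1) correspond to solutions of $\Phi(h,z)=\delta$ through

$$h=x-x^*,\qquad z=s^*+Ah+\delta_2-y,\qquad y=\Pi(z)-z. \tag{7}$$

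These changes of variables are Lipschitz in both directions. So the pair is strongly regular iff $\Phi$ is a bi-Lipschitz homeomorphism between neighborhoods of $(0,z^*)$ and $0$.

The map $\Phi$ is differentiable at $(h,z)$ iff $\Pi$ is differentiable at $z$. Its derivative is then $J(D\Pi(z))$, where, for symmetric $P$,

$$J(P)(h,w):=\big(Hh+A^\top(I-P)w,\ \ Pw-Ah\big).$$

Composing $J(P)$ with the fixed isomorphism $(\delta_1,\delta_2)\mapsto(\delta_1+A^\top\delta_2,-\delta_2)$ gives the symmetric operator

$$G(P):=\begin{pmatrix}H-A^\top A&A^\top\\ A&-P\end{pmatrix}.$$

When these operators are nonsingular, we define $M(P)$ by

$$M(P)\delta:=(h,(P-I)w),\qquad\text{where }J(P)(h,w)=\delta .$$

**Lemma 5.** (i) *The operators $G(P_\pm)$ and $K_\pm$ have the same number of positive eigenvalues and the same nullity. If they are nonsingular, then $M(P_\pm)\delta=K_\pm^{-1}(\delta_1,\pi_\pm\delta_2)$.*

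(ii) *The operator $M(P)$ is symmetric. If $P'\preceq P$ and $G$ is nonsingular on the segment $[P',P]$, then $M(P')\preceq M(P)$.*

*Proof.* (i) Fix a sign and let $N:=I-P_\pm$. The quadratic form of $G(P_\pm)$ is

$$\chi(h,w)=h\cdot Hh-\|w-Ah\|^2+w\cdot Nw.$$

Expanding and using (4), we obtain on $\mathbb R^n\times V_\pm\times E$ the identity

$$q(h,v)-\|v+w-Ah\|^2=\chi(h,w)-(v+Nw)\cdot(I+W)(v+Nw).$$

In the coordinates $(h,v,v+w-Ah)$, the left side is the direct sum of $q$ and a negative definite form. In the coordinates $(h,w,v+Nw)$, the right side is the direct sum of $\chi$ and a negative definite form. Sylvester's law of inertia gives the first assertion.

Let $J(P_\pm)(h,w)=\delta$ and $v:=-Nw\in V_\pm$. By (4), $\pi_\pm P_\pm w=-Wv$. Hence

$$Hh-A^\top v=\delta_1,\qquad -\pi_\pm Ah-Wv=\pi_\pm\delta_2,$$

which is the second assertion.

(ii) Let $\delta=J(P)(h,w)$ and $\delta'=J(P')(h',w')$. The terms containing $H$ and $A$ cancel in the following difference, leaving

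$$\delta'\cdot M(P)\delta-\delta\cdot M(P')\delta'=P'w'\cdot(P-I)w-Pw\cdot(P'-I)w'=w'\cdot(P-P')w .$$

For $P=P'$ this proves symmetry. Next fix $\delta$, set $P_\tau:=P'+\tau(P-P')$, and let $J(P_\tau)(h_\tau,w_\tau)=\delta$. The same identity shows that $\tau\mapsto\delta\cdot M(P_\tau)\delta$ has derivative $w_\tau\cdot(P-P')w_\tau\ge0$. ∎

The equivalences in the next theorem are the conic form of the inertia criteria of nonlinear programming [13, 14, 15], from which we borrow the rank-one determinant argument. The quantitative statement is (8).

**Theorem 6.** *For a critical pair $(x^*,y^*)$ of* (P), *the following are equivalent:*

(i) *the pair is strongly regular;*

(ii) *$K_+$ and $K_-$ are nonsingular and have the same number $p$ of positive eigenvalues;*

(iii) *$\lambda_p(K_+)>0>\lambda_{p+1}(K_-)$ for some $p\in\{0,\dots,n\}$.*

*The integer $p$ is the same in* (ii) *and* (iii)*; we call it the positive index of the pair. When these conditions hold, $M(P_-)$ and $M(P_+)$ are the least and greatest elements of $\partial_B\psi(0)$ for the order $\preceq$. In all cases,*

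$$\frac1\kappa=\Big[\max_{0\le p\le n}\min\{\lambda_p(K_+),\,-\lambda_{p+1}(K_-)\}\Big]^+ . \tag{8}$$

*Proof.* a) The equivalence of (ii) and (iii), with the same $p$, follows from (3).

Assume (ii). By Lemma 5(i), $G(P_+)$ and $G(P_-)$ are nonsingular and have the same inertia. By Lemma 3(i), every $P\in\partial\Pi(z^*)$ satisfies

$$G(P_+)\preceq G(P)\preceq G(P_-).$$

Monotonicity of eigenvalues shows that $G(P)$ is nonsingular. So all elements of $\partial\Phi(0,z^*)=J(\partial\Pi(z^*))$ are nonsingular. By Clarke's inverse function theorem [4, Theorem 7.1.1], $\Phi$ has a local Lipschitz inverse. This proves (i).

b) Assume (i). On a ball around $(0,z^*)$, the derivatives of $\Phi$, where they exist, have uniformly bounded inverses. The sign of their determinant is the local degree of $\Phi$, which is constant because $\Phi$ is a homeomorphism on this ball. Passing to limits, $\det G(P)$ is nonzero and of constant sign on $\partial_B\Pi(z^*)$.

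Along a segment in a rank-one direction, $\det G$ is affine. Hence $G$ is nonsingular along the whole path of Lemma 3(ii), and its inertia is constant there. Lemma 5(i) now gives (ii).

c) If the conditions fail, both sides of (8) vanish. Suppose that they hold, and write $\Phi^{-1}(\delta)=(h(\delta),z(\delta))$.

A bi-Lipschitz homeomorphism is differentiable at a point iff its inverse is differentiable at the image. In view of (7), $\psi$ is therefore differentiable at $\delta$ iff $\Pi$ is differentiable at $z(\delta)$, and then $D\psi(\delta)=M(D\Pi(z(\delta)))$. Every $z$ near $z^*$ equals $z(\delta)$ for $\delta=\Phi(0,z)$. Consequently

$$\partial_B\psi(0)=\{M(P):P\in\partial_B\Pi(z^*)\}. \tag{9}$$

By a), $G$ is nonsingular on the convex set $\partial\Pi(z^*)$. Lemmas 3 and 5(ii) show that $M(P_-)$ and $M(P_+)$ are the least and greatest elements of (9).

The Lipschitz constant of a map on an open ball bounds every derivative there, and equals the essential supremum of their norms. Thus $\kappa$ is the largest norm of an element of (9). The ordering and Lemma 5(i) give

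$$\kappa=\max\{\|K_+^{-1}\|,\|K_-^{-1}\|\}.$$

Finally, for the positive index $p$,

$$\|K_\pm^{-1}\|^{-1}=\min\{\lambda_p(K_\pm),-\lambda_{p+1}(K_\pm)\}.$$

By (3), $1/\kappa=\min\{\lambda_p(K_+),-\lambda_{p+1}(K_-)\}$. No other value of $p$ satisfies (iii), so (8) follows. ∎

### 4.2 The modulus of the primal solution

Let $\kappa_x$ be the Lipschitz modulus of $\delta\mapsto x(\delta)$ at $0$. We show that, unless $\mathrm P=\mathrm{NP}$, it admits no efficiently computable formula like (8).

For an integer $m\times n$ matrix $B$ of rank $m$, let $\bar\chi(B):=\max_T\|B_T^{-1}B\|$. Here $B_T$ is the submatrix with columns in $T$, and $T$ ranges over the bases. Tunçel [23] proved that approximating $\bar\chi(B)$ is NP-hard, even within a factor exponential in the dimension.

**Proposition 7.** *Consider the problems $\operatorname{Min}\{\frac12x\cdot Hx:\ x\ge0\}$ with rational $H\succeq I$, at the strongly regular pair $(0,0)$. It is NP-hard to approximate $\kappa_x$ within any constant factor.*

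*Proof.* Here $K_+=H$ and $K_-=\begin{pmatrix}H&-I\\-I&0\end{pmatrix}$. Both are nonsingular with $n$ positive eigenvalues, so the pair is strongly regular.

The elements of $\partial_B\Pi(0)$ are the coordinate projectors $P_T$, $T\subset\{1,\dots,n\}$. If $U$ is the complement of $T$, the first component $h$ of $M(P_T)\delta$ is

$$h_U=-\delta_{2,U},\qquad h_T=H_{TT}^{-1}\delta_{1,T}+Z_T\delta_{2,U},\qquad Z_T:=H_{TT}^{-1}H_{TU}.$$

As in the proof of Theorem 6, $\kappa_x$ is the largest norm of these maps $\delta\mapsto h$. With $\nu:=\max_T\|Z_T\|$, this gives

$$\sqrt{1+\nu^2}\le\kappa_x\le2+\nu. \tag{10}$$

Given $B$, write $\bar\chi:=\bar\chi(B)\ge1$ and set

$$\tau:=\Big(\sum_{i,j}B_{ij}^2\Big)^m,\qquad C:=(BB^\top)^{-1/2}B,\qquad H:=I+\tau C^\top C .$$

The matrix $H=I+\tau B^\top(BB^\top)^{-1}B$ is rational and computable in polynomial time. Since $|\det B_T|\ge1$ for every basis, $\bar\chi\le\|B\|^m$, and so $\tau\ge\bar\chi^2$. The rows of $C$ are orthonormal, hence $\|B_T^{-1}B\|=\|C_T^{-1}C\|=\|C_T^{-1}\|$ for every basis. For any $T$,

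$$Z_T=(\tau^{-1}I+C_T^\top C_T)^{-1}C_T^\top C_U .$$

Every nonzero singular value of $C_T$ is at least $1/\bar\chi$. Indeed, reduce $T$ to a maximal independent subset, and then extend this subset to a basis. Neither step increases the least nonzero singular value. Since $\|C_U\|\le1$, it follows that $\nu\le\bar\chi$.

Conversely, for a basis $T$ attaining $\bar\chi$,

$$C_T^{-1}C_U=\big(I+(\tau C_T^\top C_T)^{-1}\big)Z_T,$$

and the first factor on the right has norm at most $2$. Therefore $\bar\chi^2=1+\|C_T^{-1}C_U\|^2\le1+4\nu^2$.

With (10) we obtain $\bar\chi/2\le\kappa_x\le3\bar\chi$. Tunçel's theorem completes the proof. ∎

## 5 Strong regularity under perturbations of the data

We now replace $(f,g)$ by other $C^2$ data for which $(x^*,y^*)$ is still critical and the constraint value is still $s^*$. This leaves $V_\pm$ and $W$ unchanged, and replaces $(H,A)$ by $(H+\Delta H,A+\Delta A)$. Every symmetric $\Delta H$ and every $\Delta A$ occur in this way. With $h=x-x^*$, it suffices to take

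$$\tilde f(x)=f(x)+y^*\cdot\Delta A\,h+\tfrac12h\cdot\Delta H\,h,\qquad\tilde g(x)=g(x)+\Delta A\,h .$$

For $\alpha,\beta\ge0$, let $\mathcal U(\alpha,\beta)$ be the set of such pairs $(\Delta H,\Delta A)$ with $\|\Delta H\|\le\alpha$ and $\|\Delta A\|\le\beta$. On $\mathbb R^n\times V_\pm$, set $D_t:=\operatorname{diag}((\alpha+\beta^2t)I,\,t^{-1}I)$, and define

$$a_p:=\sup_{t>0}\lambda_p(K_+-D_t),\qquad b_p:=\sup_{t>0}\big(-\lambda_{p+1}(K_-+D_t)\big).$$

We can now prove the main result.

**Theorem 8.** *For every critical pair of* (P) *and all $\alpha,\beta\ge0$,*

$$\min_{(\Delta H,\Delta A)\in\mathcal U(\alpha,\beta)}\frac1{\kappa(H+\Delta H,A+\Delta A)}=\Big[\max_{0\le p\le n}\min\{a_p,b_p\}\Big]^+ . \tag{11}$$

*The minimum is attained with $\Delta H$ a multiple of the identity and $\operatorname{rank}\Delta A\le1$. In particular, the pair is strongly regular for all perturbations in $\mathcal U(\alpha,\beta)$ iff there exist $p\in\{0,\dots,n\}$ and $t,t'>0$ such that*

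$$\lambda_p(K_+-D_t)>0>\lambda_{p+1}(K_-+D_{t'}). \tag{12}$$

*Proof.* Let $\mathcal U_1$ be the subset of $\mathcal U(\alpha,\beta)$ where $\Delta H$ is a multiple of $I$ and $\operatorname{rank}\Delta A\le1$. It is compact and star-shaped with respect to $0$. By (8), $1/\kappa$ is a continuous function of the data. Let $\rho$ and $\rho_1$ be its minima over $\mathcal U(\alpha,\beta)$ and $\mathcal U_1$, and let $r$ be the right side of (11). Clearly $\rho\le\rho_1$. We prove that $r\le\rho$ and $\rho_1\le r$. The perturbed operators are denoted by $\widetilde K_\pm$.

a) For every perturbation in $\mathcal U(\alpha,\beta)$ and every $t>0$,

$$|h\cdot\Delta H\,h-2\,v\cdot\Delta A\,h|\le(\alpha+\beta^2t)\|h\|^2+t^{-1}\|v\|^2 .$$

Hence $\widetilde K_+\succeq K_+-D_t$ and $\widetilde K_-\preceq K_-+D_t$, so that

$$\lambda_p(\widetilde K_+)\ge a_p,\qquad-\lambda_{p+1}(\widetilde K_-)\ge b_p\qquad\text{for all }p. \tag{13}$$

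By (8), $\rho\ge r$.

b) If $\rho_1=0$, then $\rho_1\le r$. Assume that $\rho_1>0$ and fix $\mu\in(0,\rho_1)$. On the connected set $\mathcal U_1$ the operators $\widetilde K_\pm$ are nonsingular, so the positive index has a constant value $p$. By Theorem 6, on $\mathcal U_1$ we have

$$\lambda_p(\widetilde K_+)>\mu>\lambda_{p+1}(\widetilde K_+),\qquad\lambda_p(\widetilde K_-)>-\mu>\lambda_{p+1}(\widetilde K_-). \tag{14}$$

Let $\Delta:\mathbb R^n\to V_+$ have rank at most one and norm at most $\beta$. The perturbation $(-\alpha I,\Delta)$ lies in $\mathcal U_1$ and gives

$$\widetilde K_+=K_+-\operatorname{diag}(\alpha I,0)-\widehat\Delta.$$

By (14), the operator $K_+-\operatorname{diag}(\alpha I,0)-\mu I$ satisfies the assumptions of Lemma 4, with $p$ positive eigenvalues. So $K_+-D_t-\mu I$ has $p$ positive eigenvalues for some $t>0$. This proves $a_p>\mu$.

Next use the perturbations $(\alpha I,\Delta)$ with $\Delta:\mathbb R^n\to V_-$. By (14), Lemma 4 applies to $K_-+\operatorname{diag}(\alpha I,0)+\mu I$. So, for some $t'>0$, the operator $K_-+D_{t'}+\mu I$ is nonsingular with exactly $p$ positive eigenvalues. This proves $b_p>\mu$.

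Letting $\mu\uparrow\rho_1$ gives $r\ge\rho_1$. Thus $r=\rho=\rho_1$. Finally, (12) says precisely that $r>0$. ∎

At a local solution, condition (12) splits into a margin of nondegeneracy and a margin in the second order condition. Set

$$\sigma:=\inf\{\|A^\top v\|:\ v\in\operatorname{Ker}S,\ \|v\|=1\},\qquad\Sigma_t:=tY(Y+tS)^\dagger,\qquad\Sigma:=YS^\dagger,$$

with $\sigma=+\infty$ if $\operatorname{Ker}S=\{0\}$.

**Corollary 9.** *Let $x^*$ be a local solution of* (P) *with Lagrange multiplier $y^*$, and let $\alpha,\beta\ge0$. The pair is strongly regular for all perturbations in $\mathcal U(\alpha,\beta)$ iff*

$$\beta<\sigma\qquad\text{and}\qquad\alpha<\sup_{t>0}\big\{\lambda_n(H+A^\top\Sigma_tA)-\beta^2t\big\}. \tag{15}$$

*The function of $t$ in* (15) *is concave.*

*Proof.* a) Consider a common eigenvector of $S$ and $Y$, with eigenvalues $\varsigma$ and $\eta$. On it, $\Sigma_t$ acts as $t\eta/(\eta+t\varsigma)$ if $\eta>0$, and as $0$ otherwise. These functions are concave in $t$, which proves the last assertion.

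They also show that $\Sigma_t$ is the inverse of $W+t^{-1}I$ on $V_+$, extended by zero. The lower diagonal block of $K_+-D_t$ is negative definite, and its Schur complement is

$$H+A^\top\Sigma_tA-(\alpha+\beta^2t)I.$$

Therefore the second inequality in (15) is equivalent to $a_n>0$.

b) Assume (15), and take a perturbation in $\mathcal U(\alpha,\beta)$. By (13) and (3),

$$\lambda_n(\widetilde K_-)\ge\lambda_n(\widetilde K_+)>0\ge\lambda_{n+1}(\widetilde K_-).$$

Suppose that $\lambda_{n+1}(\widetilde K_-)=0$. The span of the first $n+1$ eigenvectors contains a nonzero vector $(0,v)$. The quadratic form of $\widetilde K_-$ is nonnegative on this span, and equals $-v\cdot Wv\le0$ at $(0,v)$. Hence $(0,v)\in\operatorname{Ker}\widetilde K_-$.

This means that $v\in\operatorname{Ker}S$ and $(A+\Delta A)^\top v=0$, which contradicts $\beta<\sigma$. So $\lambda_{n+1}(\widetilde K_-)<0$, and Theorem 6 gives strong regularity.

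c) Conversely, assume strong regularity for all perturbations in $\mathcal U(\alpha,\beta)$. Suppose that a unit vector $v\in\operatorname{Ker}S$ satisfies $\|A^\top v\|\le\beta$. Then $\Delta A:=-v(A^\top v)^\top$ puts $(0,v)$ in $\operatorname{Ker}\widetilde K_-$, which is impossible. So $\beta<\sigma$.

Condition (12) holds for some $p$. Since $D_t\succeq0$, this $p$ is the positive index of the unperturbed pair. By a), it remains to show that $p=n$.

The point $(x^*,0)$ is a local solution of the equality constrained problem

$$\operatorname*{Min}_{x,\,a}f(x);\qquad g(x)=\exp(\operatorname{Arw}(a))\,s^* .$$

The derivative $(h,a)\mapsto Ah-Sa$ of its constraint is onto, because $\sigma>0$. Its multiplier is $y^*$, because $s^*\circ y^*=0$. The classical second order necessary condition gives

$$h\cdot Hh+Ya\cdot Sa\ge0\qquad\text{whenever }Ah=Sa.$$

Taking $a=S^\dagger Ah$, we obtain

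$$h\cdot Hh+Ah\cdot\Sigma Ah\ge0\qquad\text{on }\ T:=\{h:\ Ah\in\operatorname{Im}S\}.$$

As $\sigma>0$, we have $\dim T=n-\dim\operatorname{Ker}S$. The vectors $(h,u-\Sigma Ah)$, with $h\in T$ and $u\in\operatorname{Ker}S$, thus form an $n$-dimensional subspace of $\mathbb R^n\times V_-$. Using $u\cdot Ah=0$, $Wu=0$ and $\Sigma W\Sigma=\Sigma$, we find

$$q(h,u-\Sigma Ah)=h\cdot Hh+Ah\cdot\Sigma Ah\ge0 .$$

Hence $\lambda_n(K_-)\ge0$. Since $K_-$ is nonsingular, $p=n$. ∎

**Example 10.** Take $\mathcal Q=Q_{m+1}$, $g(x)=x$ and $f(x)=\frac c2\|x\|^2$ with $c\ge1$, at the pair $(0,0)$. Then $K_+=cI$, and $K_-$ has eigenvalues $(c\pm\sqrt{c^2+4})/2$. By Theorem 6,

$$\kappa=\tfrac12\big(c+\sqrt{c^2+4}\big).$$

By Corollary 9, strong regularity persists throughout $\mathcal U(\alpha,\beta)$ exactly when $\alpha<c$ and $\beta<1$. The radius $1/\kappa$ of [7] is smaller than $1/c$. It can therefore underestimate the admissible change in the data by an arbitrarily large factor.

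**Remark 11.** We check that Corollary 9 contains [1, Theorem 30]. Let $\alpha=\beta=0$ and $F:=\operatorname{Im}Y\cap\operatorname{Ker}S$. The operator $\Sigma_t$ equals $tI$ on $F$, and increases to $\Sigma$ on $F^\perp$ as $t\to+\infty$. By Finsler's lemma, (15) becomes

$$\sigma>0,\qquad h\cdot Hh+Ah\cdot\Sigma Ah>0\quad\text{for all }h\ne0\text{ with }Ah\perp F. \tag{16}$$

Consider a product of second-order cones, and a block $(s,y,d)$ of $(s^*,y^*,Ah)$. The kernel of $\operatorname{Arw}(s)$ is $\{0\}$, $\mathbb R\,Rs$ or the whole space, according as $s$ is interior, a nonzero boundary point, or zero. So $\sigma>0$ is the nondegeneracy condition of [1].

The relation $Ah\perp F$ imposes nothing if $y=0$. Otherwise it reads

- $d=0$, if $y$ is interior;
- $d\in\mathbb R\,Ry$, if $s=0$ and $y$ is a nonzero boundary point;
- $d\cdot y=0$, if $s\ne0\ne y$.

These conditions describe the span of the critical cone, as given in [1, (46)]. On this space, $Ah\cdot\Sigma Ah$ is the sum of $(y_0/s_0)(\|\bar d\|^2-d_0^2)$ over the blocks of the last kind. This is the curvature term [1, (44)]. Thus (16) is exactly the condition of Bonnans and Ramírez.
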